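# Difference-in-Differences with Multiple Events and No Preferred Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Double DiD design of Tsai (2024) separates a target event from an earlier confounding event by assuming that their effects add on a chosen outcome scale. I determine how far that choice can be dropped in a changes-in-changes model with continuous outcomes. I consider every rule that computes the combined quantile effects from the two stand-alone quantile effects alone, is invariant to increasing transformations of the outcome, and stays between the sums of the smallest and of the largest effects. No such rule both treats the events symmetrically and always identifies the target effect. Suppose the confounder shifts outcomes by $\delta$ and the target's quantile map has slopes in $[1/L,L]$. Then the smallest worst-case width of the identified set under a symmetric rule is exactly $(1-1/L)\delta$. Among monotone rules, and for effects bounded between positive constants, only two identify both effects. Each applies one event's quantile map after the other's.

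---

Take a county where 100 teenagers work. A sales tax cut alone would raise the number to 150, and the tax cut together with a minimum wage increase raises it to 120. Would the minimum wage alone have cost 30 jobs or 20? The first answer adds effects in levels and the second adds them in logs. Tsai (2024, Theorem 3) identifies such stand-alone effects in staggered designs, and his additivity condition (Assumption 8) requires choosing one of these scales. With a single event, the changes-in-changes model of Athey and Imbens (2006) avoids the choice. It is natural to ask for the same improvement with two.

This paper proves a sharp limit on that improvement. Parallel trends and parallel treatment effects have direct changes-in-changes versions. For additivity, I allow any scale-free rule for combining two quantile effect maps, subject to a weak range condition. If the rule is symmetric in the two events, as ordinary addition is, point identification fails for units confounded no later than they are treated. It fails for every distribution of event dates, even when the confounder is known to shift all outcomes by $\delta$. With unrestricted target effects, every estimator has worst-case error at least $\delta/2$ at every sample size. An explicit symmetric rule attains the corresponding bound on the identified set.

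I then study monotone rules, for effects bounded between positive constants. Each symmetric one fails on an open set of effects. Only the two fixed orders of composition identify both effects. Letting the rule vary continuously with the gap between the event dates does not help, provided it is symmetric when the dates coincide.

I contribute to the literature on functional form in DiD. For one event, Roth and Sant'Anna (2023) characterize when parallel trends holds on every scale, and Akbari and Kiyavash (2024) extend changes-in-changes to triple differences by composing quantile maps in a fixed order. For several events, de Chaisemartin and D'Haultfœuille (2023) and Norris Keiller (2026) identify the effect of an event on top of earlier ones. That incremental effect needs no additivity, whereas Tsai's stand-alone effect does. It is classical that interactions depend on the scale (Loftus, 1978). I know of no earlier bound that covers all scale-free rules for combining quantile effects.

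Two ingredients have precedents. The lower bound uses the non-uniqueness of iterative square roots (see Kuczma, Choczewski and Ger, 1990). Lemma 2 is an analogue, for compositions, of max–min representations in mathematical morphology and ordinal aggregation (Matheron, 1975; Marichal, 2002).

## 1 Setup

I use Tsai's panel without covariates. Units are sampled independently and observed in periods $1,\dots,T$. A cohort $\gamma=(g^1,g^2)\in\{2,\dots,T,\infty\}^2$ records the dates of the target event and the confounding event. Both treatments are absorbing. A *design* is a distribution of cohorts, and only cohorts with positive probability are considered.

Let $Q^{00}_{\gamma t},Q^{10}_{\gamma t},Q^{01}_{\gamma t},Q^{11}_{\gamma t}$ be the quantile functions in cohort $\gamma$ of $Y_t(0,0)$, $Y_t(g^1,0)$, $Y_t(0,g^2)$ and $Y_t(g^1,g^2)$. The last outcome is the observed one.

**Assumption 1 (Continuous Outcomes).** Each of these outcomes has a finite mean and a continuous, strictly increasing distribution function on $\mathbb R$.

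Let $\mathbb H$ be the set of increasing bijections of $\mathbb R$. Juxtaposition and powers denote composition, so $bc(y)=b(c(y))$. The symbols $\vee$, $\wedge$ and $\le$ are pointwise. Following Doksum (1974), I describe the target, confounding and combined effects by the maps

$$b_{\gamma t}=Q^{10}_{\gamma t}(Q^{00}_{\gamma t})^{-1},\qquad c_{\gamma t}=Q^{01}_{\gamma t}(Q^{00}_{\gamma t})^{-1},\qquad m_{\gamma t}=Q^{11}_{\gamma t}(Q^{00}_{\gamma t})^{-1}.$$

The *effect* of a map $f$ at $y$ is $\tau_f(y)=f(y)-y$. Tsai's parameter is

$$ATT^1(\gamma,t)=\mathbb E[Y_t(g^1,0)-Y_t(0,0)\mid\gamma]=\mathbb E[\tau_{b_{\gamma t}}(Y_t(0,0))\mid\gamma].\tag{1}$$

Let $\mathbb H_+$ contain the maps with $0<\inf\tau_f\le\sup\tau_f<\infty$. Let $\mathbb H_L$ contain the maps whose difference quotients lie in $[1/L,L]$. Thus $\mathbb H_1$ consists of constant effects, and $\mathbb H_\infty=\mathbb H$.

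The next three assumptions are changes-in-changes counterparts of Tsai's Assumptions 3, 5 and 7.

**Assumption 2 (No Anticipation).** If $t<g^1$, then $b_{\gamma t}=\mathrm{id}$ and $m_{\gamma t}=c_{\gamma t}$. If $t<g^2$, then $c_{\gamma t}=\mathrm{id}$ and $m_{\gamma t}=b_{\gamma t}$.

**Assumption 3 (Parallel Changes).** For $t\ge2$, the map $Q^{00}_{\gamma t}(Q^{00}_{\gamma,t-1})^{-1}$ is the same in all cohorts.

**Assumption 4 (Parallel Changes under Treatment).** For $t>g^1$, the map $Q^{10}_{\gamma t}(Q^{10}_{\gamma,t-1})^{-1}$ depends on $\gamma$ only through $g^1$. For $t>g^2$, the map $Q^{01}_{\gamma t}(Q^{01}_{\gamma,t-1})^{-1}$ depends on $\gamma$ only through $g^2$.

It remains to replace the condition $ATT=ATT^1+ATT^2$. I call any function $M:\mathbb H^2\to\mathbb H$ a **rule** if it has two properties.

- It is *scale-free*: $M(hbh^{-1},hch^{-1})=hM(b,c)h^{-1}$ for all $h\in\mathbb H$.
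- It is *weakly additive*: $\inf\tau_b+\inf\tau_c\le\tau_{M(b,c)}\le\sup\tau_b+\sup\tau_c$.

Recording $h(Y)$ in place of $Y$ turns each effect map $f$ into $hfh^{-1}$. The first property therefore says that the rule makes the same prediction on every scale. The second implies that constant effects add.

**Assumption 5 (Scale-Free Additivity).** For a known rule $M$, we have $m_{\gamma t}=M(b_{\gamma t},c_{\gamma t})$ whenever $t\ge\max(g^1,g^2)$.

A rule is **symmetric** if $M(b,c)=M(c,b)$. Tsai's condition is symmetric, so it does not change when a second researcher treats the confounder as the target. A rule is **monotone** if it is nondecreasing in each argument. I assume no continuity or measurability in $(b,c)$.

Like Tsai's condition, Assumption 5 links effects to effects and does not involve the untreated distribution. In the Athey–Imbens model, it restricts the production functions and leaves each cohort's distribution of unobservables free. Section 5 returns to this restriction.

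## 2 Identification

### 2.1 Double Changes-in-Changes

Tsai's control groups remain valid without a preferred scale. Proofs are in Appendix A.

**Lemma 1.** *Suppose Assumptions 1–4 hold and some cohort has experienced neither event by period $t$.*

1. *$Q^{00}_{\gamma t}$ and $m_{\gamma t}$ are identified.*
2. *If $g^1<g^2$, $g^1\le t$, and there is a cohort $(g^1,s)$ with $s>t$, then $b_{\gamma t}$ is identified.*
3. *If $g^2<g^1\le t$ and there is a cohort $(s,g^2)$ with $s>t$, then $c_{\gamma t}$ is identified.*

Units treated first therefore need no rule. For units confounded first, we must solve $M(b,c)=m$ for $b$.

The rules $M=bc$ and $M=cb$ both allow this, but they can disagree on the sign of the effect. Take $c(y)=y+1$, $m(y)=2y+3/2$, and an untreated outcome with mean zero. The first rule gives $ATT^1=-1/2$ and the second gives $ATT^1=1/2$. Choosing an order thus takes the place of choosing a scale.

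### 2.2 The Cost of Symmetry

Fix a design, $\delta>0$ and $L\in[1,\infty]$. Let $\mathcal P(M,\delta,L)$ contain the data generating processes satisfying Assumptions 1–5 in which all target maps lie in $\mathbb H_L$ and $c_{\gamma t}(y)=y+\delta$ for $t\ge g^2$.

For a cell $(\gamma,t)$, let $W(M,\delta,L)$ be the supremum of the difference in $ATT^1(\gamma,t)$ between two processes in this class with the same distribution of observed data. It is the worst-case width of the identified set.

**Theorem 1.** *For every symmetric rule, every design, and every cell with $g^2\le g^1\le t$,*

$$W(M,\delta,L)\ge(1-1/L)\,\delta .$$

The proof uses a target map $b\ne c$ with $bb=cc$. For such a pair, a change of scale exchanges the two events. A symmetric rule cannot respond to that exchange. This forces the combined effect to have period $\delta$, while the target effect has period $2\delta$. The data then cannot distinguish the target effect from its translate by $\delta$.

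The bound is attained by the symmetric, monotone rule $M^\vee(b,c)=bc\vee cb$.

**Theorem 2.** *Let $m=M^\vee(b,c)$ and $\bar b=mc^{-1}\wedge c^{-1}m$.*

1. *If $|\tau_c|\le\delta$, then $\bar b-\delta\le b\le\bar b$.*
2. *If $c(y)=y+\delta$ and $b\in\mathbb H_L$, then $\bar b-(1-1/L)\delta\le b\le\bar b$.*

*Consequently, in every cell covered by Lemma 1(3),*

$$\min_{M\text{ symmetric}}W(M,\delta,L)=(1-1/L)\,\delta .$$

Part 1 allows the confounder's effect to vary in size and sign. For each $c\in\mathbb H_+$, no symmetric rule improves on its uniform width $\sup\tau_c$ (see the end of Appendix A.2).

With more confounders, the loss need not accumulate. Define symmetric rules for $R\ge2$ events in the same way, with target map $b_1$. Let $V_r$ be the pointwise minimum of the $(R-1)!$ compositions that use each map other than $b_r$ once. Set

$$M_R(b_1,\dots,b_R)=\bigvee_{r=1}^R b_rV_r .$$

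**Theorem 3.** *Suppose the confounding maps $b_2,\dots,b_R$ are known and their effects lie in $[0,\delta]$. The rule $M_R$ is symmetric, and $m=M_R(b_1,\dots,b_R)$ implies*

$$mV_1^{-1}-\delta\le b_1\le mV_1^{-1}.$$

*No symmetric rule determines $b_1$ within a smaller uniform width over this class.*

Tsai suggests merging several confounders into one. If each has constant effect $\delta$, merging them and applying a symmetric two-event rule gives worst-case width at least $(R-1)\delta$, by Theorem 1 with $L=\infty$. Theorem 3 removes the factor $R-1$ when the separate confounding maps are available.

### 2.3 Monotone Rules and the Order of Events

The condition $bb=cc$ is special, so one might hope that failures are rare. For monotone rules they are robust.

A *word* is a finite string in the letters $b$ and $c$, evaluated by composition. The empty word is the identity. The *pattern* of $(b,c,x,z)$ is the set of words $w$ with $w(x)>z$.

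**Lemma 2.** *For each monotone rule there is a function $\Phi$ from patterns to $\{0,1\}$, nondecreasing under inclusion, with the following property. For $b,c\in\mathbb H_+$, we have $M(b,c)(x)>z$ exactly when $\Phi$ equals 1 on the pattern of $(b,c,x,z)$. In particular, $M(b,c)(x)=w(x)$ for some word $w$.*

Call a pair *comparable* if both effects take values in a compact subinterval of $(4\delta/5,\,6\delta/5)$.

**Theorem 4.** *Every monotone rule satisfies one of the following.*

1. *$M(b,c)=bc$ for all comparable pairs.*
2. *$M(b,c)=cb$ for all comparable pairs.*
3. *There is a nonempty set of comparable pairs, open in the uniform distance, each of which admits some $b'\ne b$ with $(b',c)$ comparable and $M(b',c)=M(b,c)$.*

*The open set can be taken arbitrarily close to the pair of constant effects $\delta$. Every symmetric monotone rule is in case 3.*

Requiring identification of both effects determines the rule on all of $\mathbb H_+^2$.

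**Theorem 5.** *A monotone rule is injective in each argument on $\mathbb H_+^2$ if and only if it equals $bc$ throughout $\mathbb H_+^2$ or equals $cb$ throughout $\mathbb H_+^2$.*

One could let the dates choose the order, applying the later event last. This identifies the target effect in the cells of Lemma 1(3). It also makes a lead of one day matter as much as a lead of ten years. The order cannot instead fade out as the dates approach each other.

**Corollary 1.** *Let $M_s$ be a monotone rule for each real gap $s=g^1-g^2$. Suppose $M_0$ is symmetric and $s\mapsto M_s(b,c)(x)$ is continuous for all $b,c,x$. Then $M_s=M_0$ on $\mathbb H_+^2$, and the bound of Theorem 1 holds when each cohort follows the rule for its own gap.*

## 3 Aggregation, Estimation, and Inference

Averaging over cohorts does not remove the ambiguity. Let $\theta$ be an average of the $ATT^1(\gamma,t)$ with nonnegative weights determined by the design. Let $\omega$ be its total weight on cells with $g^2\le g^1\le t$.

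**Corollary 2.** *Let $M$ be symmetric. At every sample size, every estimator satisfies*

$$\sup_{P\in\mathcal P(M,\delta,L)}\mathbb E_P|\hat\theta-\theta|\ge\frac{\omega(1-1/L)\delta}{2}.$$

*Every confidence interval with coverage at least $1-\alpha$ on this class has worst-case expected length at least $(1-2\alpha)\omega(1-1/L)\delta$.*

## 4 Example: Two Target Effects, One Data Set

The table evaluates the two target maps from the proof of Theorem 1, with $\delta=12$ and $L=3$.

| Untreated outcome | 0 | 3 | 6 | 9 | 12 |
|---|---|---|---|---|---|
| Confounder's effect | 12 | 12 | 12 | 12 | 12 |
| Target effect, first process | 12 | 18 | 16 | 14 | 12 |
| Target effect, second process | 12 | 10 | 8 | 6 | 12 |
| Combined effect under $bc\vee cb$, both processes | 24 | 30 | 28 | 26 | 24 |
| Combined effect under $bc\wedge cb$, both processes | 24 | 22 | 20 | 18 | 24 |

If untreated outcomes concentrate near 6, the target effect is about 16 in one process and about 8 in the other. The combined effect depends on the rule. Under any one symmetric rule, however, it is the same in both processes.

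## 5 Discussion

With one event, quantile maps remove the need to choose a scale. With an earlier confounder, a researcher who combines quantile maps by a scale-free rule must either treat the events asymmetrically or accept bounds. Theorems 1 and 2 give the exact worst-case cost of the second option.

These results do not contradict Tsai's theorem, which concerns means on a given scale. They are worst-case statements, and particular data may give narrower bounds. They also do not cover restrictions that involve the untreated distribution, such as adding distribution functions (compare Roth and Sant'Anna, 2023) or multiplying density ratios (compare Tchetgen Tchetgen, Park and Richardson, 2024). Those restrictions are symmetric and scale-free, but they make the combined effect map depend on the cohort's composition. I have not classified the identifying rules when effects change sign.

## Appendix A Proofs

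### A.1 Proof of Lemma 1

Write $Q_{\gamma t}=Q^{11}_{\gamma t}$ for the observed quantile function. Let $\gamma_0$ have experienced neither event by $t$. Composing the maps in Assumption 3 and using Assumption 2 gives

$$Q^{00}_{\gamma t}=Q_{\gamma_0t}\,Q_{\gamma_01}^{-1}\,Q_{\gamma1}.$$

This proves part 1. For part 3, let $\gamma'=(s,g^2)$. Periods $g^1,\dots,t$ all come after $g^2$, so Assumptions 2 and 4 give

$$Q^{01}_{\gamma t}=Q_{\gamma't}\,Q_{\gamma',g^1-1}^{-1}\,Q_{\gamma,g^1-1}.$$

Part 2 follows by exchanging the events when $t\ge g^2$, and from $b_{\gamma t}=m_{\gamma t}$ when $t<g^2$. ∎

### A.2 Proof of Theorem 1

Rescale so that $\delta=1$ and $c(y)=y+1$. It suffices to treat $1<L<\infty$. For $u\in[0,1]$ and $n\in\mathbb Z$, define

$$k(u)=\min\{Lu,\ 1-(1-u)/L\},\qquad b_\pm(n+u)=n+1+k^{\pm(-1)^n}(u).$$

Both maps lie in $\mathbb H_L$, and their effects lie in a compact subinterval of $(0,2)$. Also $b_+b_+=cc$ and $b_-=cb_+c^{-1}$. For $1/(L+1)\le u\le L/(L+1)$,

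$$b_+(u)-b_-(u)=1-\frac{1-u}{L}-\frac uL=1-\frac1L.\tag{2}$$

**Claim 1.** *Every symmetric rule satisfies $M(b_+,c)=M(b_-,c)$.*

*Proof.* Write $b=b_+$ and $m=M(b,c)$. The map $K(n+u)=n+k(u)$ commutes with $b$ and $c$. Because the rule is scale-free, $K$ commutes with $m$.

The fixed points of $K$ are exactly the integers. So $m$ permutes $\mathbb Z$, and $m(n)=n+i$ for a fixed integer $i$. Weak additivity gives $1<i<3$, hence $i=2$. We can therefore write

$$m(n+u)=n+2+m_n(u),$$

where each $m_n$ is an increasing bijection of $[0,1]$ commuting with $k$.

Next let $\sigma=b\vee c\in\mathbb H$. Since $bb=cc$,

$$b\sigma=bb\vee bc=cc\vee bc=\sigma c,\qquad c\sigma=cb\vee cc=cb\vee bb=\sigma b.$$

The change of scale $\sigma$ thus exchanges $b$ and $c$. By symmetry, $\sigma m\sigma^{-1}=M(c,b)=m$.

Now $\sigma(n+u)=n+1+\sigma_n(u)$, where $\sigma_n=k$ for even $n$ and $\sigma_n=\mathrm{id}$ for odd $n$. The identity $m\sigma=\sigma m$ gives

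$$m_{n+1}\sigma_n=\sigma_{n+2}m_n=\sigma_nm_n=m_n\sigma_n .$$

Hence $m_{n+1}=m_n$ for every $n$, which means that $m$ commutes with $c$. Finally,

$$M(b_-,c)=M(cbc^{-1},ccc^{-1})=cmc^{-1}=m.\qquad\square$$

I now build two processes $P_+$ and $P_-$. Draw $U_1,\dots,U_T$ independently from $N(1/2,\eta^2)$, independently of the cohort. Let the four potential outcomes be $U_t$, $b_{\gamma t}(U_t)$, $c_{\gamma t}(U_t)$ and $m_{\gamma t}(U_t)$.

Set $c_{\gamma t}=c$ from period $g^2$ on. Under $P_+$, set $b_{\gamma t}=b_+$ from period $g^1$ on. Under $P_-$, replace $b_+$ by $b_-$ in all cohorts with $g^2\le g^1$. Assumptions 2 and 5 define the remaining maps.

All effects are bounded, so Assumption 1 holds. Every map in Assumptions 3 and 4 is the identity. Both processes therefore belong to $\mathcal P(M,1,L)$.

In an altered cohort, the target map enters the observed outcomes only through $M(b_\pm,c)$. By Claim 1, the observed panels are identical. By (1) and (2), the difference in $ATT^1$ tends to $1-1/L$ as $\eta\to0$, in every cell with $g^2\le g^1\le t$. ∎

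*Other confounders.* Take any $\tilde c\in\mathbb H_+$ and $y_0\in\mathbb R$. Choose an increasing bijection $h:[0,1]\to[y_0,\tilde c(y_0)]$ and extend it by $h(y+1)=\tilde c(h(y))$. Then $h\in\mathbb H$ and $\tilde c=hch^{-1}$, so the two maps $hb_\pm h^{-1}$ have the same combination with $\tilde c$. As $L\to\infty$, their values at $h(-1/2)$ tend to $y_0$ and $\tilde c(y_0)$. The uniform width is therefore at least $\sup\tau_{\tilde c}$.

### A.3 Proof of Theorem 2

Compositions that use each map once are scale-free, weakly additive and monotone. Finite maxima and minima preserve these properties, so $M^\vee$ is a monotone rule. The inequalities $m\ge bc$ and $m\ge cb$ give $b\le\bar b$.

Fix $y$. If $c(y)\ge y$, then $x=c^{-1}(y)\le y$, and

$$\bar b(y)\le m(x)\le\max\{b(y),\ b(x)+\delta\}\le b(y)+\delta.\tag{3}$$

If $c(y)<y$, then

$$\bar b(y)\le c^{-1}m(y)\le\max\{b(c(y))+\delta,\ b(y)\}\le b(y)+\delta.$$

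This proves part 1. In part 2 we have $b(x)\le b(y)-\delta/L$, which sharpens (3) as claimed.

By Lemma 1, $\bar b$ and the untreated distribution are identified. Equation (1) gives $W(M^\vee,\delta,L)\le(1-1/L)\delta$, and Theorem 1 gives the matching lower bound. ∎

### A.4 Proof of Theorem 3

As in A.3, $M_R$ is a rule, and it is symmetric by construction. Clearly $m\ge b_1V_1$.

Fix $x$, and let $v$ be a composition attaining $V_1(x)$. For $r\ge2$, delete $b_r$ from $v$ to obtain $v'$. Since $b_r\ge\mathrm{id}$, we have $v'(x)\le v(x)$. The composition $b_1v'$ is one of those defining $V_r$. Therefore

$$b_rV_r(x)\le V_r(x)+\delta\le b_1v'(x)+\delta\le b_1V_1(x)+\delta .$$

Thus $b_1V_1\le m\le b_1V_1+\delta$, which gives the stated bounds.

Conversely, setting $b_3=\dots=b_R=\mathrm{id}$ in any symmetric rule gives a symmetric two-event rule. Apply Claim 1 and (2), and let $L\to\infty$. ∎

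### A.5 Proof of Lemma 2

Take pairs $(b,c)$ and $(b',c')$ whose effects all lie in $[a,\bar a]$ with $a>0$. Write $w,w'$ for a word evaluated at the two pairs, and $m,m'$ for the combined maps. Suppose the pattern of $(b',c',x',z')$ is contained in that of $(b,c,x,z)$, and that $m'(x')>z'$. I show that $m(x)>z$. This proves that $\Phi$ is well defined and nondecreasing.

For $0<\varepsilon<a/(2\bar a)$, define

$$h_0(y)=\begin{cases}x+\varepsilon(y-x'),&y\le x',\\ x+(y-x')/\varepsilon,&y\ge x',\end{cases}\qquad h=\inf_w\ w\,h_0\,(w')^{-1}.$$

A word of length $|w|$ satisfies

$$w\,h_0\,(w')^{-1}(y)\ge x+\varepsilon(y-x')+|w|a/2.\tag{4}$$

The empty word gives $h\le h_0$. By (4), the infimum is a finite minimum on each compact set, and $h(y)\ge x+\varepsilon(y-x')$. Hence $h\in\mathbb H$ and $h(x')=x$.

The map $bh(b')^{-1}$ is the same infimum over a subset of the words, so it is at least $h$. Thus $hb'h^{-1}\le b$, and likewise $hc'h^{-1}\le c$. Since the rule is monotone and scale-free, $hm'h^{-1}\le m$. With $y=m'(x')$, this gives $m(x)\ge h(y)$.

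It remains to show that $h(y)>z$ for small $\varepsilon$. By (4), all sufficiently long words give values above $z+1$, uniformly in $\varepsilon$. Each of the finitely many other words falls in one of two cases as $\varepsilon\to0$.

- If $w'(x')<y$, its term tends to $+\infty$.
- If $w'(x')\ge y$, its term tends to $w(x)$. Here $w'(x')>z'$, so the inclusion of patterns gives $w(x)>z$.

This proves the first statement.

The values $w(x)$ have no finite accumulation point. If $m(x)$ were not one of them, the level $m(x)$ and a slightly lower level would have the same pattern but different values of $\Phi$. ∎

I will use the following consequence. If $m(x)=w(x)$, then $w$ also gives the rule's value at any other pair in $\mathbb H_+^2$ and any point where every word compares with $w$ in the same way. Indeed, the patterns at and just below the value of $w$ are then unchanged.

### A.6 Proof of Theorem 4

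Let $\delta=1$. For a comparable pair, weak additivity places $m(x)$ in $(x+8/5,\,x+12/5)$. Words of length at most one lie below this interval, and words of length at least three lie above it. So $m(x)$ is one of

$$A=bb(x),\qquad B=bc(x),\qquad C=cb(x),\qquad D=cc(x).$$

I name a pattern by the members it contains among these four. Unequal constant effects give $m(x)=B=C$, strictly between $A$ and $D$. Hence

$$\Phi(A)=\Phi(D)=0,\qquad\Phi(ABC)=\Phi(BCD)=1.\tag{5}$$

Take integers $\beta_n\in[-2,2]$ and $0<\varepsilon\le1/100$. Let $\beta$ equal $\beta_n$ on $[n-1/3,\,n+1/3]$ and be linear in between. Let $\mathcal U$ be the open set of pairs within uniform distance $\varepsilon/10$ of

$$b_0(y)=y+1+\varepsilon\beta(y),\qquad c_0(y)=y+1.$$

For a pair in $\mathcal U$ and $|x-n|\le1/4$, we have

$$(A,B,C,D)=x+2+\varepsilon\,(\beta_n+\beta_{n+1},\ \beta_{n+1},\ \beta_n,\ 0),$$

up to errors below $\varepsilon/5$. When these four integers are distinct, a single word $w_n$ gives $m(x)$ for all such pairs and points. To find it, list the four words in decreasing order and stop when the initial segment first has $\Phi=1$.

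This procedure, together with (5) and the monotonicity of $\Phi$, gives the table below. Unlisted $\beta_n$ are zero. Rows 5–10 assume that rows 1–4 do not apply, so that $\Phi(AC)=1-\Phi(AB)$ and $\Phi(CD)=1-\Phi(BD)$.

| Row | Condition | $\beta_{-1},\beta_0,\dots$ | $w_{-1},w_0,\dots$ |
|---|---|---|---|
| 1 | $\Phi(AB)=\Phi(AC)=1$ | $2,1,2$ | $C,B$ |
| 2 | $\Phi(AB)=\Phi(AC)=0$ | $1,2,1$ | $C,B$ |
| 3 | $\Phi(BD)=\Phi(CD)=1$ | $-1,-2,-1$ | $C,B$ |
| 4 | $\Phi(BD)=\Phi(CD)=0$ | $-2,-1,-2$ | $C,B$ |
| 5 | $\Phi(AB)=\Phi(BD)=1,\ \Phi(B)=0$ | $-2,1,2$ | $D,B$ |
| 6 | $\Phi(AB)=\Phi(BD)=1,\ \Phi(ACD)=1$ | $2,-1,-2$ | $D,B$ |
| 7 | $\Phi(AB)=\Phi(BD)=0,\ \Phi(C)=0$ | $2,1,-2$ | $C,D$ |
| 8 | $\Phi(AB)=\Phi(BD)=0,\ \Phi(ABD)=1$ | $-2,-1,2$ | $C,D$ |
| 9 | $\Phi(AB)=1,\ \Phi(BD)=0$ | $-2,-1,2,1$ | $C,A,B$ |
| 10 | $\Phi(AB)=0,\ \Phi(BD)=1$ | $2,1,-2,-1$ | $C,A,B$ |

Suppose no row applies. Then either $\Phi(B)=1$ and $\Phi(ACD)=0$, or $\Phi(C)=1$ and $\Phi(ABD)=0$. In the first case, $\Phi=1$ exactly on the patterns containing $B$, so $M=bc$ on comparable pairs. In the second, $M=cb$.

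Now suppose a row applies. Fix $(b,c)\in\mathcal U$ and let $J=[-1/10,1/10]$. Below, "near" means within $1/4$.

*Rows 1–8.* Change $b$ only on $J$, staying in $\mathcal U$. The four values can change only for $x$ near $-1$ or $0$. Near $-1$, the selected word evaluates $b$ at most at $x\notin J$. Near $0$, it evaluates $b$ at most at $c(x)\notin J$. So $m$ is unchanged.

*Rows 9–10.* Choose $f\in\mathbb H$, different from the identity but equal to it outside $b(J)$. Take $f$ close enough to the identity that $b'=fbf^{-1}$ satisfies $(b',c)\in\mathcal U$. Then $b'\ne b$, and the two maps agree outside $J\cup b(J)$.

Only points near $-1$, $0$ or $1$ can be affected. Near $-1$ and $1$, the selected words do not evaluate $b$ on $J\cup b(J)$. Near $0$, we have $b'b'=fbbf^{-1}=bb$. Again $m$ is unchanged.

This proves case 3, and $\varepsilon$ can be arbitrarily small. Some comparable pairs do not commute, so a symmetric rule cannot be in case 1 or 2. ∎

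### A.7 Proof of Theorem 5

Both compositions are injective in each argument. Conversely, suppose $M$ is injective in each argument on $\mathbb H_+^2$. By Theorem 4, after exchanging labels if necessary, $M=bc$ on comparable pairs with $\delta=1$. All pairs below lie in $\mathbb H_+^2$, so inserting a letter into a word strictly raises its value.

*Step 1: $M\le bc$.* The pattern at level $bc(x)$ excludes $bc$ and all words of length at most one. It is therefore contained in the pattern $ACD$ of A.6, on which $\Phi=0$.

*Step 2: if $M\ne bc$, then $M\le c^nb^n$ for some $n\ge1$.* Suppose $m(x)<bc(x)$ for some pair and point. The pattern $S$ at level $m(x)$ has $\Phi(S)=0$. It contains $bc$, and hence every word with a $b$ to the left of a $c$.

The finitely many words outside $S$ thus have the form $c^ib^j$ with $i,j\le n$, for some $n\ge1$. For any pair and any $x'$, the pattern at level $c^nb^n(x')$ excludes these words. It is contained in $S$, so it has $\Phi=0$.

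I now assume $M\ne bc$ and derive a contradiction.

*Step 3: a test pair.* Let $c(y)=y+1$. Choose a real-analytic $b\in\mathbb H_+$ with three properties.

- For some $y_1$, we have $b<c$ to the left of $y_1$ and $b>c$ to its right.
- The effect $\tau_b$ tends to an irrational $\rho\in(4/5,1)$ at $-\infty$, and to $11/10$ at $+\infty$.
- $c^nb^n(-1/2)<bc(-1/2)$.

To construct it, start with a piecewise linear effect that is constant in both tails. Let it fall slowly from $\rho$ to $1/(4n)$ and stay there on $[-1/2,-1/4]$. Let it then rise, passing linearly through 1 at zero and reaching $n+1$ at $1/2$, and finally fall slowly to $11/10$. Convolve the resulting increasing map with a narrow Gaussian density. The maps converge uniformly as the density narrows, and their derivatives converge uniformly near zero, so all three properties hold.

By Step 2, $m(-1/2)<bc(-1/2)$. For large $|x|$, the pair agrees with a comparable pair on $[x,x+3]$ and has the same patterns at levels below $x+12/5$. Hence $m(x)=bc(x)$ for large $|x|$.

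Choose $\ell\ge2$ so that all words longer than $\ell$ exceed $bc$ everywhere, for this pair and all uniformly nearby pairs. Call $bc$ and the words $c^ib^j$ of length at most $\ell$ the *candidates*. Every other word strictly exceeds $bc$. By Step 1 and Lemma 2, $m(x)$ is always the value of a candidate.

Distinct candidates are distinct analytic functions. Indeed, the effect of $c^ib^j$ tends to $i+j\rho$ at $-\infty$, and $cb(-1/2)<bc(-1/2)$. The set $Z$ of points where two candidates tie is therefore locally finite. By continuity, $m$ follows a single *active word* on each component of $\mathbb R\setminus Z$.

**Claim 2.** *For each letter and each interval $J$ of positive length, the active word at some $x\notin Z$ applies that letter at a point of $J$.*

*Proof.* Suppose not, and take $J$ bounded. A candidate started at $x$ can visit $J$ only if $x$ lies in a certain compact set $X$. Shrink $J$ to a closed interval that no candidate visits when started in the finite set $Z\cap X$. The same is then true on an open neighborhood $O$ of $Z\cap X$.

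Perturb the map for that letter slightly, and only on $J$. For $x\in O$ or $x\notin X$, no candidate changes its value. On the compact set $X\setminus O$, the candidates are separated by a positive margin, so their order is unchanged. The value of the active word is also unchanged there. By the consequence of Lemma 2, the perturbed pair has the same combined map. This contradicts injectivity. $\square$

*Step 4: the leftmost departure from $bc$.* Let $a>0$ be a lower bound on both effects. Only finitely many components have an active word other than $bc$, and all of them are bounded. Let $I_1$ be the leftmost, with left endpoint $x_1$ and active word $c^ib^j$. By continuity,

$$m(x_1)=c^ib^j(x_1)=bc(x_1).$$

Suppose $j\ge1$, and let $J=I_1\cap(x_1,x_1+a)$. Active words started to the left of $I_1$ apply $c$ only at their starting point. Those started in $I_1$ apply $c$ only beyond $x_1+a$. Those started to the right of $I_1$ never visit $J$. This contradicts Claim 2.

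So $j=0$. Since $c^i(x_1)=bc(x_1)>c(x_1)$, we have $i\ge2$. Hence $b\ge c$ at the point $c(x_1)$, which gives $c(x_1)\ge y_1$ and

$$m(x_1)\ge b(y_1).\tag{6}$$

*Step 5: the rightmost word that applies $c$ last.* Let $I_2$ be the rightmost component whose active word applies $c$ last. It exists because $I_1$ qualifies. Let $x_2$ be its right endpoint. Choose an interval $I\subset I_2$ on which $m>m(x_2)-a$, and put $J=b^{-1}(m(I))$. By (6), $J$ lies to the right of $y_1$.

By Claim 2, the active word at some $x$ applies $b$ at a point $y\in J$. If this is its last step, then $m(x)=b(y)\in m(I)$, so $x\in I$. But on $I$ the last step applies $c$.

Otherwise $m(x)\ge b(y)+a>m(x_2)$, so $x>x_2$ and the active word applies $b$ last. That word contains $b$ at least twice, so it is a power of $b$. Since $y>y_1$ and $y\ge x$,

$$m(x)\ge b(b(y))>b(c(y))\ge b(c(x)).$$

This contradicts Step 1. Hence $M=bc$ on $\mathbb H_+^2$. ∎

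### A.8 Proofs of Corollaries 1 and 2

For Corollary 1, fix $b,c\in\mathbb H_+$ and $x$. By Lemma 2, the continuous function $s\mapsto M_s(b,c)(x)$ takes values in the countable set of word values. It is therefore constant. The maps $b_\pm$ and $c$ in A.2 lie in $\mathbb H_+$, so that construction applies unchanged.

For Corollary 2, the processes $P_\pm$ of A.2 have the same observed distribution. Their summary parameters satisfy $\theta_+-\theta_-\to\omega(1-1/L)\delta$ as $\eta\to0$. The triangle inequality gives

$$\mathbb E|\hat\theta-\theta_+|+\mathbb E|\hat\theta-\theta_-|\ge|\theta_+-\theta_-|.$$

A valid confidence interval contains both values with probability at least $1-2\alpha$. Both claims follow for $1<L<\infty$. The case $L=1$ is trivial, and the case $L=\infty$ follows by taking limits. ∎
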